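# A Short Proof of Logarithmic Regret for Stochastic Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit contextual bandits in which the reward and a long-run cost constraint are both learned through regression oracles. Ben Yahmed (2026) proved that **OPALP**, which solves an optimistic linear program in each round, has regret $\mathcal O(\min\{\log(T)/\Delta^\star,\sqrt{T\log T}\})$ and violation $\tilde{\mathcal O}(\sqrt T)$ when the benchmark program is non-degenerate. That proof tracks active sets and relies on linear programming duality. We give an elementary proof of the same theorem. A vertex of the optimistic program lies on an edge of the policy polytope, so each round reduces to a question about a segment. The argument uses no duality and never asks whether the algorithm has found the optimal basis. It also proves more: its gap is at least $\Delta^\star$ and is positive on every feasible instance, degenerate or not.

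## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly sees a context, chooses an action and collects a noisy reward. In many applications the action also has a cost, such as a side effect or the use of a resource, whose average must stay below a threshold (Badanidiyuru et al., 2018; Chen et al., 2022). If the costs are known, logarithmic regret has a familiar explanation: an optimistic learner chooses among the finitely many vertices of the feasible set, and each suboptimal vertex has a positive gap. If the costs are estimated, these vertices move from round to round and the explanation fails.

In this work, we restore it by passing from vertices to edges. The estimated vertices move along finitely many segments that do not depend on the data. Attaching a gap to each segment gives a short proof of Theorem 5.1 of Ben Yahmed (2026), a paper we call [BY] below.

## 2 Related Work and Contributions

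Earlier work differs in whether the constraint may be violated.

**Hard constraints.** In knapsack bandits, play stops when a budget runs out (Badanidiyuru et al., 2018). Agrawal & Devanur (2014) solve a linear program (LP) with optimistic rewards and costs in this setting. Logarithmic rates are known under additional conditions on the LP (Wu et al., 2015; Sankararaman & Slivkins, 2021), and degeneracy can force a loss of order $\sqrt T$ against the LP value (Chen et al., 2024). That obstruction concerns hard budgets, which we do not impose.

**Soft constraints.** When violations are allowed and measured, primal–dual methods with regression oracles achieve worst-case bounds on both metrics (Slivkins et al., 2024; Guo & Liu, 2024). Guo et al. (2025) reach $\tilde{\mathcal O}(\sqrt T)$ without Slater's condition.

**Problem-dependent guarantees.** The closest proofs share an outline due to Gangrade et al. (2024), who treat safe linear bandits with several constraints. One assigns a gap to each set of active constraints by sensitivity analysis, and shows that a wrong set is active only when the estimation error is large. One then uses non-degeneracy to handle the rounds in which the right set is active. Ben Yahmed et al. (2026) develop active-set gaps for revenue constraints, and [BY] carries out the outline for general costs.

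Several ingredients of our proof are standard. The worst-case optimism bound (3) appears in Gangrade et al. (2024) and [BY]. The use of $x\le x^2/\gamma$ for $x\ge\gamma$ comes from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Chen et al. (2022) measure an arm by the larger of its regret and its violation. The fact that one linear constraint requires mixing at most two extreme points is classical (Dubins, 1962), and Pacchiano et al. (2021) use it to compute constrained bandit policies.

**Contributions.** The common outline suggests a question:

*Does a proof of logarithmic regret have to identify the optimal active set?*

For the theorem of [BY], which has one general constraint, it does not. We prove directly that the regret of a round is at most its mean squared estimation error divided by an *edge gap* $\gamma$ (Lemma 5.1). The new step treats an edge that contains an optimal policy: we charge the regret to one endpoint of the edge, as if that endpoint were a suboptimal arm. Active sets and non-degeneracy enter only to check that $\gamma\ge\Delta^\star$ (Lemma 4.1), because $\Delta^\star$ is defined through them. Table 1 compares the two proofs. We assume no result of [BY].

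| Step | Proof in [BY] | This paper |
|---|---|---|
| The gap is positive | Strong duality, Minkowski–Weyl decomposition, uniqueness of the basis (Prop. C.1, Lemma 4.1) | Compactness of a segment |
| Rounds away from the optimum | Sensitivity of a relaxed LP (Lemma C.1, Prop. C.4) | Definition of $\gamma$ |
| Remaining rounds | Strong duality, complementary slackness, non-degeneracy (Prop. C.5) | One convex combination |
| Bound in terms of $\Delta^\star$ | Built into the steps above | Choosing an endpoint of a segment |
| Logarithmic regret holds on | Non-degenerate instances | All feasible instances |

Table 1: Comparison of the two proofs.

## 3 Setting

**Formulation.** The context set $\mathcal C$ and the action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Contexts $c_t$ are i.i.d. with known probabilities $p_c$. After seeing $c_t$, the learner plays $a_t$ and observes a reward $r_t\in[0,1]$ and a cost $\psi_t\in[-1,1]$. The history before round $t$ is $\mathcal H_{t-1}$.

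**Assumption 3.1.** *Given $\mathcal H_{t-1}$, $c_t$ and $a_t$, the reward and cost have means $r(c_t,a_t)$ and $\psi(c_t,a_t)$, where $r$ and $\psi$ belong to finite classes $\mathcal R$ and $\Psi$.*

**Offline oracle problem.** A policy $\pi$ gives a distribution $\pi(c,\cdot)$ over actions for each context. The set $\Pi$ of policies is thus a product of simplices. For any $h:\mathcal C\times\mathcal A\to\mathbb R$, write
$$h(\pi):=\sum_{c,a}p_c\,\pi(c,a)\,h(c,a).$$
This is linear in $\pi$, and $h(\pi)^2\le h^2(\pi)$ by Jensen's inequality. The benchmark is
$$\mathrm{LP}(r,\psi):\qquad v^\star:=\max\{r(\pi):\ \pi\in\Pi,\ \psi(\pi)\le0\}.\tag{1}$$
We call its maximizers *optimal policies*, and write $g(\pi):=v^\star-r(\pi)$ for the regret of a policy. The inequality constraints of (1) are $\psi(\pi)\le0$, indexed by $\mathbf{GC}$, and $\pi(c,a)\ge0$, indexed by $(c,a)$. Let $n:=|\mathcal C|(|\mathcal A|-1)$.

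**Assumption 3.2.** *(a) Problem (1) is feasible. (b) It is non-degenerate: the optimal policy $\pi^\star$ is unique, and the set $\mathcal I^\star$ of inequality constraints active at $\pi^\star$ has exactly $n$ elements.*

Part (a) is in force throughout. Part (b) is used only where stated.

**Learning problem.** The regret and the constraint violation are
$$\mathcal R_T:=Tv^\star-\mathbb E\sum_{t=1}^Tr_t,\qquad \mathcal V_T:=\mathbb E\sum_{t=1}^T\psi_t.$$

**Online regression oracles.** We use the estimation assumption of [BY], with $\delta=1/T^2$.

**Assumption 3.3.** *From $\mathcal H_{t-1}$, the oracles produce functions $\hat r_t$, $\check\psi_t$ and $\varepsilon_t\ge0$ on $\mathcal C\times\mathcal A$. With probability at least $1-\delta$, for all $t\le T$ and at all pairs $(c,a)$,*
$$0\le\hat r_t-r\le\varepsilon_t,\qquad 0\le\psi-\check\psi_t\le\varepsilon_t.\tag{2}$$
*In addition, $\sum_{t\le T}\varepsilon_t(c_t,a_t)^2=\mathcal O\big(\log(\max\{|\mathcal R|,|\Psi|\}/\delta)\big)$.*

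Set $E_T:=\mathbb E\sum_{t\le T}\varepsilon_t(c_t,a_t)^2$. Treating the class sizes as constants, as [BY] does, we have $E_T=\mathcal O(\log T)$.

## 4 Suboptimality Characterization

We first define the gap on which the regret analysis rests.

**Definition 4.1 (Edges).** *An* edge *is the segment joining two deterministic policies that differ in exactly one context.*

**Definition 4.2 (Edge gap).** *For an edge $e$, let*
$$\gamma(e):=\begin{cases}\displaystyle\max_{\pi\in e}\,g(\pi)&\text{if $e$ contains an optimal policy,}\\[2mm] \displaystyle\min_{\pi\in e}\,\max\{g(\pi),\psi(\pi)\}&\text{otherwise.}\end{cases}$$
*The* edge gap *$\gamma$ is the smallest positive value of $\gamma(e)$, or $1$ if there is none.*

There are finitely many edges, so $\gamma\in(0,1]$. The continuous function $\max\{g,\psi\}$ is positive at every non-optimal policy. By compactness, an edge with no optimal policy therefore has $\gamma(e)>0$, and hence $\gamma(e)\ge\gamma$.

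**Comparison with the active-set gap.** To state the theorem in its original form, we recall the gap of [BY, Definitions 4.1–4.4].

**Definition 4.3 (Sub-optimality gap).** *A* candidate set *$\mathcal I$ consists of $n$ inequality constraints of (1) that, together with the simplex equalities, are linearly independent. For $s\ge0$, let $\Gamma(s,\mathcal I)$ be the set of $\pi\in\Pi$ such that*
$$\psi(\pi)\le s,\qquad \psi(\pi)\ge-s\ \text{ if }\mathbf{GC}\in\mathcal I,\qquad \pi(c,a)=0\ \text{ for }(c,a)\in\mathcal I.$$
*Let $s(\mathcal I)$ be the least $s\ge0$ for which this set is nonempty. Put $z_{\mathcal I}(s):=\max_{\pi\in\Gamma(s,\mathcal I)}r(\pi)$, and let $\mathcal L(\mathcal I)$ be the Lipschitz constant of $z_{\mathcal I}$ on $[s(\mathcal I),\infty)$. Then*
$$\Delta(\mathcal I):=\max\left\{s(\mathcal I),\ \frac{v^\star-z_{\mathcal I}(s(\mathcal I))}{1+\mathcal L(\mathcal I)}\right\},\qquad \Delta^\star:=\min_{\mathcal I\ne\mathcal I^\star}\Delta(\mathcal I).$$

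The following lemma is proved in Section A.3.

**Lemma 4.1 (Gap comparison).** *Under Assumption 3.2, $\gamma\ge\Delta^\star$.*

**Example 1.** The ratio $\gamma/\Delta^\star$ can be arbitrarily large. Take the instance of [BY, Example 1], with one context and two arms of rewards $a_1>a_2$ and costs $b$ and $-b$, where $b\in(0,1]$. There $\Delta^\star=\min\{(a_1-a_2)/2,\ b\}$. The only edge contains $\pi^\star=(1/2,1/2)$, so $\gamma=(a_1-a_2)/2$. Our logarithmic bound is therefore uniform as $b\to0$.

## 5 Algorithm and Theoretical Results

We analyze the algorithm of [BY] without change.

> **OPALP.** For $t=1,\dots,T$:
> 1. Obtain $\hat r_t$ and $\check\psi_t$ from the oracles.
> 2. Let $\pi_t$ be a solution of $\mathrm{LP}(\hat r_t,\check\psi_t)$.
> 3. Given $c_t$, play $a_t\sim\pi_t(c_t,\cdot)$ and record the feedback.

Ties may be broken by any rule based on $\mathcal H_{t-1}$. If the program is infeasible, $\pi_t$ is any fixed policy.

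The analysis rests on one deterministic statement about a single round, proved in Section A.1.

**Lemma 5.1 (One round).** *Suppose that (1) is feasible and that $\hat r,\check\psi,\varepsilon$ satisfy (2). Then $\mathrm{LP}(\hat r,\check\psi)$ is feasible, and each of its solutions $\pi$ satisfies*
$$\max\{g(\pi),\psi(\pi)\}\le\varepsilon(\pi),\tag{3}$$
$$g(\pi)\le\varepsilon^2(\pi)/\gamma.\tag{4}$$

Summing over rounds gives the main result (Section A.2).

**Theorem 5.1.** *Under Assumptions 3.1, 3.2(a) and 3.3, **OPALP** satisfies*
$$\mathcal R_T\le\min\left\{\frac{E_T}{\gamma},\ \sqrt{TE_T}\right\}+\frac1T,\qquad \mathcal V_T\le\sqrt{TE_T}+\frac1T.$$
*If Assumption 3.2(b) also holds, then*
$$\mathcal R_T=\mathcal O\left(\min\left\{\frac{\log T}{\Delta^\star},\ \sqrt{T\log T}\right\}\right),\qquad \mathcal V_T=\tilde{\mathcal O}(\sqrt T).$$

The second display is the theorem of [BY], with no additional dependence on the instance. The first contains its worst-case bounds for merely feasible instances. It also shows that logarithmic regret needs neither non-degeneracy, nor a unique optimum, nor Slater's condition.

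The saving comes from proving a weaker statement near the optimum. The active-set proof shows that rounds with the right active set have no regret at all, which is where it uses the dual multiplier and non-degeneracy. We allow regret on an edge through an optimal policy. That regret is proportional to the weight moved toward the worse endpoint, and the same weight multiplies that endpoint's contribution to $\varepsilon^2(\pi)$.

The edge argument uses the fact that there is one general constraint. An appendix of [BY] extends the $\Delta^\star$ bound to several constraints. Section B recovers that extension, also without duality.

## Conclusion

The guarantees of **OPALP** follow from a two-case argument on a segment, and its regret is logarithmic on every feasible instance with one general constraint. We do not settle whether feasibility alone suffices when there are several constraints.

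## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *ACM EC*, 2014.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *J. ACM*, 65(3), 2018.

[BY] A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

A. Ben Yahmed, H. El Ferchichi, M. Abeille, and V. Perchet. Contextual multi-armed bandits with minimum aggregated revenue constraints. *ICLR*, 2026. arXiv:2510.12523.

T. Chen, A. Gangrade, and V. Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022.

Z. Chen, R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng. Contextual decision-making with knapsacks beyond the worst case. *NeurIPS*, 2024.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

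L. E. Dubins. On extreme points of convex sets. *J. Math. Anal. Appl.*, 5:237–244, 1962.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. *COLT*, 2024. arXiv:2209.13694.

H. Guo and X. Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, 2024.

H. Guo, L. Zu, and X. Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, 2025.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. *NeurIPS*, 2021.

A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *JMLR*, 25(394):1–37, 2024.

H. Wu, R. Srikant, X. Liu, and C. Jiang. Algorithms with logarithmic or sublinear regret for constrained contextual bandits. *NeurIPS*, 2015.

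## A Theoretical Results

### A.1 Proof of Lemma 5.1

Every optimal policy $\pi^\star$ has $\check\psi(\pi^\star)\le\psi(\pi^\star)\le0$. It is therefore feasible for $\mathrm{LP}(\hat r,\check\psi)$, and
$$\hat r(\pi)\ge\hat r(\pi^\star)\ge v^\star.\tag{5}$$
Hence $g(\pi)\le\hat r(\pi)-r(\pi)\le\varepsilon(\pi)$. Also $\psi(\pi)\le\psi(\pi)-\check\psi(\pi)\le\varepsilon(\pi)$. This proves (3).

Both sides of (4) are affine in $\pi$, and every solution is a convex combination of vertex solutions. We may thus assume that $\pi$ is a vertex of the optimistic feasible set, and that $g(\pi)>0$.

A vertex has at most $|\mathcal C|+1$ positive coordinates. Otherwise some nonzero direction supported on them would preserve $\check\psi$ and the $|\mathcal C|$ simplex equalities, and $\pi$ could move both ways along it. So $\pi$ lies on an edge $e$.

*Case 1: $e$ contains no optimal policy.* By (3), $\varepsilon(\pi)\ge\gamma(e)\ge\gamma$ and $\varepsilon(\pi)\ge g(\pi)$. Therefore
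$$\gamma\,g(\pi)\le\varepsilon(\pi)^2\le\varepsilon^2(\pi).$$

*Case 2: $e$ contains an optimal policy $\pi^\star$.* Write $\pi=(1-\theta)\pi^\star+\theta\sigma$, where $\sigma$ is an endpoint of $e$ and $\theta\in(0,1]$. Since $g(\pi)>0=g(\pi^\star)$, the affine function $g$ increases along $e$ toward $\sigma$. Thus $g(\sigma)=\gamma(e)>0$, and so $g(\sigma)\ge\gamma$. By (5), $\hat r(\sigma)\ge\hat r(\pi^\star)\ge v^\star$, which gives $g(\sigma)\le\varepsilon(\sigma)$. Therefore
$$\gamma\,g(\pi)=\theta\,\gamma\,g(\sigma)\le\theta\,\varepsilon(\sigma)^2\le\theta\,\varepsilon^2(\sigma)\le\varepsilon^2(\pi).\qquad\square$$

### A.2 Proof of Theorem 5.1

Given $\mathcal H_{t-1}$, the pair $(c_t,a_t)$ has law $p_c\,\pi_t(c,a)$. Hence
$$\mathcal R_T=\mathbb E\sum_tg(\pi_t),\qquad \mathcal V_T=\mathbb E\sum_t\psi(\pi_t),\qquad E_T=\mathbb E\sum_t\varepsilon_t^2(\pi_t).$$
Since $g,\psi\le1$, the event that (2) fails contributes at most $T\delta=1/T$ to each of $\mathcal R_T$ and $\mathcal V_T$. On its complement, Lemma 5.1 applies in every round. Inequality (4) gives $\mathcal R_T\le E_T/\gamma+1/T$. Inequality (3) and Cauchy–Schwarz give
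$$\max\{\mathcal R_T,\mathcal V_T\}\le\mathbb E\sum_t\varepsilon_t(\pi_t)+\frac1T\le\sqrt{TE_T}+\frac1T.$$
The second display of the theorem follows from $E_T=\mathcal O(\log T)$ and $\Delta^\star\le\gamma\le1$ (Lemma 4.1). $\square$

### A.3 Proof of Lemma 4.1

We first unpack Definition 4.3, by the same computation as in [BY, Proposition C.4]. For a candidate set $\mathcal I$ and $x\ge0$,
$$\sigma\in\Gamma(x,\mathcal I)\ \text{ and }\ g(\sigma)\le x\quad\Longrightarrow\quad\Delta(\mathcal I)\le x.\tag{6}$$
Indeed, $s(\mathcal I)\le x$, and $v^\star-x\le r(\sigma)\le z_{\mathcal I}(x)\le z_{\mathcal I}(s(\mathcal I))+\mathcal L(\mathcal I)\,x$. We need not prove that $\mathcal L(\mathcal I)$ is finite, since an infinite value would make the second term of $\Delta(\mathcal I)$ zero.

Fix an edge $e$ and put $x:=\gamma(e)\ge0$. It suffices to show that $\Delta^\star\le x$.

For $b\ge0$, consider the segment $e_b:=\{\pi\in e:\psi(\pi)\le b\}$. Each endpoint $\sigma$ of $e_b$ yields a candidate set $\mathcal I$ with $\sigma\in\Gamma(b,\mathcal I)\subseteq e$. If $\sigma$ is deterministic, take its $n$ zero coordinates. If not, then $\psi(\sigma)=b$ and $\psi$ is non-constant on $e$, so take $\mathbf{GC}$ and the $n-1$ zero coordinates of $\sigma$. We choose $b$ and $\sigma$ as follows.

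- If $\pi^\star\notin e$, take $b=x$. By the definition of $\gamma(e)$, some point of $e_x$ has $g\le x$, and hence so does an endpoint $\sigma$. The set $\Gamma(b,\mathcal I)\subseteq e$ does not contain $\pi^\star$.
- If $\pi^\star\in e$, take $b=0$. The segment $e_0$ has an endpoint $\sigma\ne\pi^\star$. Otherwise $e_0=\{\pi^\star\}$, so $\pi^\star$ would be deterministic with $\psi(\pi^\star)=0$ and would have $n+1$ active constraints. We have $g(\sigma)\le\max_e g=x$, and the set $\Gamma(b,\mathcal I)=\{\sigma\}$ does not contain $\pi^\star$.

In both cases $\mathcal I\ne\mathcal I^\star$, because $\pi^\star\in\Gamma(b,\mathcal I^\star)$. As $\sigma\in\Gamma(b,\mathcal I)\subseteq\Gamma(x,\mathcal I)$, implication (6) gives $\Delta^\star\le x$. $\square$

## B Extension to Multiple Global Constraints

This section is not needed for Theorem 5.1. As in [BY, Section E.2], consider costs $\psi_1,\dots,\psi_d$, each estimated as in (2), and impose Assumption 3.2 on the resulting program. The set $\Gamma(s,\mathcal I)$ now requires $\psi_i\le s$ for all $i$, and $\psi_i\ge-s$ when $\mathbf{GC}_i\in\mathcal I$. Here we return to the active-set outline of earlier work, with a perturbation in place of duality.

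**Proposition B.1.** *In this setting, the second display of Theorem 5.1 holds, with the violation bound applying to each constraint.*

*Proof.* The proofs of (3) and (6) are unchanged. Let $\pi$ be a vertex solution of the optimistic program with $g(\pi)>0$, and put $x:=\varepsilon(\pi)$. It suffices to show that $\Delta^\star\le x$. This gives $\Delta^\star g(\pi)\le\varepsilon^2(\pi)$, which extends to all solutions by convex combination, and Section A.2 then applies.

Suppose that every constraint of $\mathcal I^\star$ were active at $\pi$ in the optimistic program. Then $\pi(c,a)=0$ for $(c,a)\in\mathcal I^\star$, and $\psi_i(\pi)\ge\check\psi_i(\pi)=0$ for $\mathbf{GC}_i\in\mathcal I^\star$. For small $\eta>0$, the point $\pi^\star+\eta(\pi^\star-\pi)$ would be feasible for the true program, with reward $v^\star+\eta\,g(\pi)>v^\star$. This is impossible. Since at least $n=|\mathcal I^\star|$ constraints are active at the vertex $\pi$, one of them, say $j$, lies outside $\mathcal I^\star$.

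Put $b_i:=\psi_i(\pi)-\check\psi_i(\pi)\in[0,x]$ and $P:=\{\sigma\in\Pi:\psi_i(\sigma)\le b_i\text{ for all }i\}$. The face of $P$ on which $j$ is active contains $\pi$, so it has a vertex $\sigma$ with $g(\sigma)\le g(\pi)\le x$. The linear form of constraint $j$ takes different values at $\pi$ and $\pi^\star$, so it is independent of the simplex equalities. Hence $\{j\}$ extends to a candidate set $\mathcal I$ of constraints of $P$ active at $\sigma$. Then $\mathcal I\ne\mathcal I^\star$ and $\sigma\in\Gamma(x,\mathcal I)$, and (6) gives $\Delta^\star\le x$. $\square$
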